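# Price adjustment reaches an approximate Walrasian equilibrium in few periods for a fixed number of agents with concave utilities

Claude

*Autonomous unpublished manuscript*

We study how long it takes to find a Walrasian equilibrium by posting prices and observing only aggregate demand. Our main result is a deterministic mechanism for exchange economies with $l$ goods and a fixed number $n$ of agents with continuous, concave, nondecreasing utilities. Within $\tilde O(l\,\varepsilon^{-n/2-1})$ periods, its prices are on average within $\varepsilon$ of equilibrium, as measured by income-weighted utility loss. The only further assumption is non-satiation along the aggregate endowment, whose strength enters the bound polylogarithmically. Demand may be discontinuous and income effects are unrestricted. The dependence on $l$ is optimal up to logarithmic factors. The result bounds the number of periods, not the computation between them.

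## 1. INTRODUCTION

The question of whether prices can find an equilibrium is as old as the notion of equilibrium itself. In Walras's account, an auctioneer who knows nothing about individual agents calls out prices, hears the total demand for each good, and tries again.

Most of what is known about this auctioneer is discouraging. Tâtonnement can cycle with three agents [Scarf 1960]. Newton-type processes converge much more generally [Smale 1976], but they need a great deal of information [Saari and Simon 1978] and come with no polynomial bound. Indeed, [Papadimitriou and Yannakakis 2010] prove that *no* rule for turning past prices and excess demands into new prices approximately clears every market in a number of periods polynomial in $l$ and $1/\varepsilon$; see also [Hirsch et al. 1989].

Fast adjustment is known under conditions on the aggregate. These include gross substitutes [Codenotti et al. 2005; Bei et al. 2015], a convex potential [Cheung et al. 2013], quasilinear utility [Paes Leme and Wong 2015], and the weak axiom with bounded elasticities [Goktas et al. 2025]. In these settings, each observation confines an equilibrium price to a known half-space. This property can fail with only two agents.

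[Echenique and Wierman 2012] propose a different restriction, motivated by macroeconomics and finance: keep utilities general, but fix the number of agents. They point out that the theorems of [Sonnenschein 1972; Mantel 1974; Debreu 1974], which make excess demand arbitrary, need as many agents as goods. Their algorithm, however, is a planner's algorithm, since it maximizes weighted sums of known utility functions. It leaves open whether a small number of agents is of any help to the auctioneer.

Our main result (Theorem 2.1) shows that it is. One mechanism, told nothing but the total supply, reaches approximate equilibrium prices in a number of periods that is nearly linear in $l$ and polynomial in $1/\varepsilon$ for every fixed $n$. We require concave, nondecreasing utilities and a weak form of non-satiation. We do not require smoothness, interior demand, or any bound on price or income elasticities. The number of periods stays polynomial if the auctioneer observes only one randomly chosen purchase per period (Section 5).

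Two qualifications are important. First, as in the impossibility theorem, the auctioneer's own computation is free, and we do not know how to implement our mechanism in polynomial time. Second, Theorem 2.1 bounds the average distance from equilibrium over time. Thus most of the posted prices are approximate equilibria, but the last one need not be.

The closest papers to ours are [Echenique and Wierman 2012], [Devanur and Kannan 2008] and [Garg et al. 2022], all of which treat a fixed number of agents with access to individual utilities. Our approach instead lets competing speculators set prices. Wealth dynamics of this kind go back to [Kelly 1956; Cover 1991; Blume and Easley 1992]. Choosing a fixed point at which the speculators cannot gain as a group is the device of [Vovk et al. 2005; Gordon et al. 2008; Garrabrant et al. 2016], and [Goldberg and Roth 2016] bound the queries needed for a Nash equilibrium by the length of a game's description. An economy with general concave utilities has no short description. What is new here is that, with few agents, it still admits a *profitable trading strategy* with a short description.

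## 2. MAIN RESULT

### 2.1. Basic notation

There are $l\ge2$ goods. We write $\mathbf 1$ for the vector of ones, $\Delta=\{p\in\mathbf R^l_{++}:p\cdot\mathbf 1=1\}$ for the set of prices, and $\overline\Delta$ for its closure. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

We use Kakutani's theorem, standard facts about subgradients and conjugates [Rockafellar 1970], and the following minimax theorem [Sion 1958]. If $A$ is compact and convex, $B$ is convex, and $f:A\times B\to\mathbf R$ is continuous, concave on $A$ and convex on $B$, then $\max_A\inf_Bf=\inf_B\max_Af$.

### 2.2. Exchange economies

An *exchange economy* consists of endowments $\omega_i\in\mathbf R^l_+\setminus\{0\}$ and utilities $u_i:\mathbf R^l_+\to\mathbf R$, for $i=1,\dots,n$. For a positive integer $\Lambda$, let $E(n,l,\Lambda)$ be the family of economies such that:

(1) $\sum_i\omega_i=\mathbf 1$, i.e., goods are measured as fractions of total supply;

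(2) each $u_i$ is continuous, concave and nondecreasing, with $u_i(0)=0$;

(3) $u_i(3\cdot\mathbf 1)-u_i(2\cdot\mathbf 1)\ge2^{-\Lambda}u_i(3\cdot\mathbf 1)>0$ for each $i$, i.e., no agent is satiated by twice the aggregate endowment.

Assumption (3) involves just two bundles. Every strictly monotonic utility satisfies it for some $\Lambda$, and every nonzero utility that is homogeneous of degree one satisfies it with $\Lambda=2$. For fixed $n$ our bounds are polynomial in $\Lambda$, so exponentially small marginal utilities are allowed.

### 2.3. Exact and approximate Walrasian equilibria

At $p\in\Delta$, agent $i$ has income $m_i=p\cdot\omega_i$ and indirect utility
$$V_i(p)=\max\{u_i(x):x\ge0,\ p\cdot x\le m_i\}>0 .$$
Incomes sum to one. The *gap* of $p$ is
$$g(p)=\min\Big\{\sum_im_i\Big(1-\frac{u_i(x_i)}{V_i(p)}\Big):\ x\ge0,\ \sum_ix_i=\mathbf 1,\ p\cdot x_i=m_i\text{ for all }i\Big\}.$$
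Markets clear exactly and budgets balance exactly, and the gap is the income-weighted fraction of utility that agents forgo. It lies in $[0,1]$, is unchanged when a utility is multiplied by a positive constant, and is zero if and only if $p$ is a Walrasian equilibrium price. Section 4 treats other notions of approximation.

The minimum is unchanged if we require only $\sum_ix_i\le\mathbf 1$ and $p\cdot x_i\le m_i$, because unsold goods can be handed out in proportion to unspent income.

### 2.4. Main result

A *price adjustment mechanism* posts a price $p^t\in\Delta$ in each period $t=1,2,\dots$, as a function of what it has observed. Each agent chooses an optimal affordable bundle $x_i^t$, with ties broken arbitrarily. The mechanism observes only $X^t=\sum_ix_i^t$.

THEOREM 2.1. *There is an absolute constant $C$ and, for each $l$, a deterministic price adjustment mechanism with the following property. For all $n$, $\Lambda$ and $\varepsilon\in(0,1/2]$, and every economy in $E(n,l,\Lambda)$,*
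$$\frac1T\sum_{t=1}^Tg(p^t)\le\varepsilon\qquad\text{whenever}\qquad T\ge T_0(n,l,\Lambda,\varepsilon):=\frac l\varepsilon\Big(\Lambda+\log\frac l\varepsilon\Big)\Big(C\Lambda\sqrt{\frac n\varepsilon}\Big)^{n}.$$

The mechanism does not know $n$, $\Lambda$ or $\varepsilon$. If $\Lambda$ and $1/\varepsilon$ are polylogarithmic in $l$, then $T_0$ is polynomial in $l$ even for $n=O(\log l/\log\log l)$. The factor $l$ cannot be improved by more than logarithms.

PROPOSITION 2.2. *For any $n$, a mechanism, possibly randomized, that in every economy in $E(n,l,2)$ posts a price with gap at most $1/60$ within $T$ periods with probability at least $1/2$ has $T=\Omega(l/\log l)$.*

## 3. A PROOF OF THEOREM 2.1

### 3.1. An overview of the approach

Consider a speculator who spreads her wealth over the goods in proportions $q\in\overline\Delta$. Her wealth is then multiplied by $q\cdot X$, where $X$ is aggregate demand. She gains nothing by choosing $q=p$, because $p\cdot X\le1$.

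Suppose that she knows the economy and that $p$ is not an equilibrium price. If agents are not satiated, the utilities $V_1(p),\dots,V_n(p)$ are not jointly feasible. By separation, there is a $q$ at which any way of delivering them costs more than the aggregate endowment, and this $q$ earns a profit. If the total wealth of all speculators is bounded, she cannot profit for long. The time needed is proportional to the logarithm of the number of speculators that we must admit in order to include her.

The difficulty is that $V_i$ is an essentially arbitrary quasiconvex function of $l$ variables, so there are far too many candidates. As in the approach of [Negishi 1960], we pass to the $n$-dimensional space of utilities. Our speculator knows only a short list of efficient allocations and supporting prices, and she estimates $V_i(p)$ as if agent $i$ could buy only mixtures of the listed bundles. This lower bound, in the spirit of [Afriat 1967], can be very poor. The key step (Lemma 3.4) shows that one portfolio profits both when the estimated utilities are infeasible and when the estimates are poor.

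### 3.2. A market of speculators

A *strategy* is a correspondence $Q$ from $\Delta$ to $\overline\Delta$ with nonempty convex values and a graph that is closed in $\Delta\times\overline\Delta$. Take countably many speculators $h$, with strategies $Q_h$ and initial wealths $W_h^1>0$ summing to at most one. Speculator $0$ always chooses $\mathbf 1/l$. In period $t$:

(1) Post a price $p^t$ for which there are portfolios $q_h^t\in Q_h(p^t)$ with
$$p^t=\frac{\sum_hW_h^tq_h^t}{\sum_hW_h^t}.$$

(2) Observe $X^t$ and set $W_h^{t+1}=W_h^t\,(q_h^t\cdot X^t)$.

When step (1) has several solutions, one is chosen by a fixed rule.

LEMMA 3.1. *Step (1) always has a solution, and $\prod_{t=1}^T(q_h^t\cdot X^t)\le1/W_h^1$ for all $h$ and $T$.*

PROOF. Aggregate demand is never zero, so speculator $0$ always holds a share $a>0$ of total wealth. The wealth-weighted average of the $Q_h$ maps the compact convex set $\{p\in\overline\Delta:p\ge a\mathbf 1/l\}$ to nonempty convex subsets of itself. Its graph is closed, by a diagonal argument and dominated convergence. Kakutani's theorem gives $p^t$. Further,
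$$\sum_hW_h^{t+1}=(p^t\cdot X^t)\sum_hW_h^t\le\sum_hW_h^t,$$
so $W_h^{T+1}\le1$. □

### 3.3. A mechanism

A *sketch* consists of positive integers $n$ and $K$ and the following rational data:

- estimated endowments $\hat\omega_i\in\mathbf R^l_+$, for $i\le n$;
- bundles $y_i^k\in\mathbf R^l_+$ and utility levels $v_i^k\ge0$, for $i\le n$ and $k\le K$;
- prices $q^k\in\overline\Delta$, welfare weights $w^k\in\mathbf R^n_+$ and constants $c^k$, for $k\le K$.

A sketch determines a strategy. Given $p\in\Delta$, put $\hat m_i=p\cdot\hat\omega_i$ and
$$\hat V_i(p)=\max\Big\{\sum_k\theta_kv_i^k:\ \theta\ge0,\ \sum_k\theta_k\le1,\ \sum_k\theta_k\,p\cdot y_i^k\le\hat m_i\Big\}.\tag{3.1}$$
For a probability vector $\theta\in\mathbf R^K$, let
$$\Phi(p,\theta)=\min_{s\in[0,1]^n}\Big\{\sum_k\theta_k\Big(c^k+\sum_iw_i^k(1+s_i)\hat V_i(p)\Big)-\frac12\sum_i\hat m_is_i\Big\}.$$
Here $s_i$ stands for the unknown error in the estimate of agent $i$'s utility. The strategy is
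$$Q(p)=\Big\{\sum_k\theta_kq^k:\ \theta\text{ is a probability vector maximizing }\Phi(p,\cdot)\Big\}.$$

If two prices agree coordinatewise within a factor $1+a$, then scaling $\theta$ in (3.1) shows that their values of $\hat V_i$ agree within a factor $(1+a)^2$. So $\Phi$ is continuous. It is also concave in $\theta$, and hence $Q$ is a strategy.

Encode sketches by a prefix-free binary code in which the length $|h|$ of sketch $h$ is at most a constant times the total bit size of its data. Our mechanism is the market of Section 3.2 with one speculator for each sketch. Her initial wealth is $2^{-|h|-1}$, and that of speculator $0$ is $1/2$. By Kraft's inequality these sum to at most one.

### 3.4. Three lemmas

Fix an economy in $E(n,l,\Lambda)$ and scale utilities so that $u_i(3\cdot\mathbf 1)=1$. For $v\in\mathbf R^n$, define
$$\rho(v)=\inf\Big\{r:\ \sum_iy_i\le r\mathbf 1\text{ for some }y\ge0\text{ with }u_i(y_i)\ge v_i\text{ for all }i\Big\}.$$
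This is the coefficient of resource utilization of [Debreu 1951]. It is convex and nondecreasing, and it is at most $3n$ on $(-\infty,1]^n$. By compactness, it is lower semicontinuous and the infimum is attained when finite.

Let $d=1-2^{-\Lambda}$ and $D=[0,d]^n$. Since $\rho$ is finite near $D$, it has subgradients throughout $D$. We need three properties.

(R1) *If $v_i\ge d$ for some $i$, then $\rho(v)\ge2$.* Indeed, concavity and assumption (3) give $u_i(r\mathbf 1)<u_i(2\cdot\mathbf 1)\le d$ for $r<2$.

(R2) *If $v\in D$ and $w\in\partial\rho(v)$, then $0\le w_i\le3/(1-v_i)$.* The lower bound is monotonicity. For the upper bound, giving agent $i$ the bundle $3\cdot\mathbf 1$ shows that raising $v_i$ to $1$ raises $\rho$ by at most $3$.

(R3) *If $v\in D$, $w\in\partial\rho(v)$ and $c=\rho(v)-w\cdot v$, then there is $q\in\overline\Delta$ with*
$$q\cdot\sum_ix_i\ge c+\sum_iw_iu_i(x_i)\qquad\text{for all }x\ge0.$$
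Indeed, for every $x$,
$$\max_{q\in\overline\Delta}\,q\cdot\sum_ix_i\ge\rho\big(u_1(x_1),\dots,u_n(x_n)\big)\ge c+\sum_iw_iu_i(x_i),$$
and the minimax theorem gives a single $q$ that works for all $x$.

The first lemma approximates $\rho$ from both sides. It is a version of the polytope approximations of [Dudley 1974; Bronshtein and Ivanov 1975].

LEMMA 3.2. *For $\eta\in(0,1]$ there are $K\le(9\Lambda\sqrt{n/\eta})^n$ pairs $(\bar v^k,\bar w^k)$, with $\bar v^k\in D$ and $\bar w^k\in\partial\rho(\bar v^k)$, such that for every $v\in D$:*

(a) $\rho(\bar v^k)+\bar w^k\cdot(v-\bar v^k)\ge\rho(v)-\eta$ *for some $k$;*

(b) $\sum_k\theta_k\bar v^k=v$ *and* $\sum_k\theta_k\rho(\bar v^k)\le\rho(v)+\eta$ *for some probability vector $\theta$.*

PROOF. The set $D$ is the union of the $\Lambda^n$ boxes $B=\prod_i[1-2a_i,1-a_i]$ with $a_i\in\{2^{-1},\dots,2^{-\Lambda}\}$. Fix one box. To each pair $(v,w)$ with $v\in B$ and $w\in\partial\rho(v)$, attach the vector
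$$\psi_i=(v_i-1)/a_i+a_iw_i .$$
By (R2), $\psi\in[-2,2]^n$. Divide $[-2,2]$ into $\lceil2\sqrt{n/\eta}\rceil$ equal intervals. Put two pairs in the same class if their vectors $\psi$ lie in the same cell of the resulting grid and their points $v$ lie in the relative interior of the same face of $B$. Select one pair from each class. A box has $3^n$ faces, so the total number selected over all boxes is as claimed.

Let $(v,w)$ and $(v',w')$ be in one class. The numbers
$$\rho(v)-\rho(v')-w'\cdot(v-v')\qquad\text{and}\qquad\rho(v')-\rho(v)-w\cdot(v'-v)\tag{3.2}$$
are nonnegative. Their sum is
$$\sum_ia_i(w_i-w_i')\,\frac{v_i-v_i'}{a_i}\le\frac14\|\psi-\psi'\|^2\le\eta .$$
So each is at most $\eta$, and the first gives (a).

For (b), take any $z\in\mathbf R^n$ and let $v$ maximize $z\cdot v-\rho(v)$ over $B$. Then $z=w+\nu$, where $w\in\partial\rho(v)$ and $\nu$ is normal to $B$ at $v$. Let $(v',w')$ be the selected pair in the class of $(v,w)$. Since $v'$ and $v$ lie in the same face, $\nu\cdot(v'-v)=0$. The second number in (3.2) then gives
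$$z\cdot v'-\rho(v')\ge z\cdot v-\rho(v)-\eta .$$
Let $\hat\rho$ be the polyhedral lower convex envelope of the points $(\bar v^k,\rho(\bar v^k))$ selected for $B$, equal to $+\infty$ outside the convex hull of these $\bar v^k$. We have shown that the conjugates satisfy $\hat\rho^*\ge(\rho|_B)^*-\eta$. Conjugating again gives $\hat\rho\le\rho+\eta$ on $B$, which is (b). □

Call a sketch with $n$ agents *$\delta$-accurate* if:

(S1) $\hat\omega_i\le\omega_i$ for all $i$, and $\sum_i\hat\omega_i\ge(1-\delta)\mathbf 1$;

(S2) $u_i(y_i^k)\ge v_i^k$ for all $i$ and $k$;

(S3) for each $v\in D$, some probability vector $\theta$ has $\sum_k\theta_kv^k\ge v$ and $\sum_k\theta_k\sum_iy_i^k\le(\rho(v)+\delta)\mathbf 1$;

(S4) $q^k\cdot\sum_ix_i\ge c^k+\sum_iw_i^ku_i(x_i)$ for all $k$ and all $x\ge0$;

(S5) $\max_k(c^k+w^k\cdot v)\ge\min\{\rho(v),2\}-\delta$ for all $v\in\mathbf R^n_+$.

LEMMA 3.3. *For $\delta\in(0,1]$ there is a $\delta$-accurate sketch $h$ with*
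$$|h|=O\Big(nl\Big(\Lambda+\log\frac{nl}\delta\Big)\Big(18\Lambda\sqrt{n/\delta}\Big)^n\Big).$$

PROOF. Apply Lemma 3.2 with $\eta=\delta/4$. Let $\gamma$ be the largest power of $1/2$ not exceeding $\eta/(3nl2^\Lambda)$. All rounding is coordinatewise, to multiples of $\gamma$.

Round $\omega_i$ down to get $\hat\omega_i$. This gives (S1).

Round $\bar v^k$ up to get $v^k$. It stays in $D$ because $d$ is a multiple of $\gamma$. By (R2), $\rho(v^k)\le\rho(\bar v^k)+3n2^\Lambda\gamma\le\rho(\bar v^k)+\eta$. Take bundles attaining $\rho(v^k)$ and round them up to get $y_i^k$. Then (S2) holds and $\sum_iy_i^k\le(\rho(\bar v^k)+2\eta)\mathbf 1$. So Lemma 3.2(b) gives (S3).

Let $\bar c^k$ and $\bar q^k$ be given by (R3) for the pair $(\bar v^k,\bar w^k)$. Round $\bar q^k$ up, and round $\bar c^k$ and $\bar w^k$ down. Then divide all three by the coordinate sum of the rounded price, which lies in $[1,1+\eta]$, to get $q^k$, $c^k$ and $w^k$. Utilities are nonnegative, so both operations preserve the inequality in (R3). This gives (S4).

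For $v\in D$, Lemma 3.2(a) gives a $k$ with $\bar c^k+\bar w^k\cdot v\ge\min\{\rho(v),2\}-\eta$. Rounding lowers this bound by at most $(n+1)\gamma\le\eta$, and division lowers it by at most $2\eta$. So (S5) holds on $D$. For any other $v\ge0$, replace each $v_i$ by $\min\{v_i,d\}$ and use (R1) and $w^k\ge0$.

The sketch has $O(Knl)$ entries, each a ratio of integers with $O(\log(1/\gamma))$ bits. □

The last lemma shows that an accurate sketch earns a profit proportional to the gap, at every price.

LEMMA 3.4. *Let $Q$ be the strategy of a $\delta$-accurate sketch. For every $p\in\Delta$, every $q\in Q(p)$ and every aggregate demand $X$ at $p$,*
$$q\cdot X\ge1+\frac{g(p)}4-4\delta .$$

PROOF. Fix $p$ and drop it from the notation. By (S1), $\hat m_i\le m_i$ and $\sum_i\hat m_i\ge1-\delta$. By (S2), concavity and $u_i(0)=0$, we have $\hat V_i\le V_i$.

*Step 1: exceeding the estimate is costly.* Suppose that $\hat V_i<d$ and $s_i\ge0$, and let $\theta$ be a probability vector with $\sum_k\theta_kv_i^k\ge(1+s_i)\hat V_i$. We claim that
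$$b_i:=\sum_k\theta_k\,p\cdot y_i^k\ge(1+s_i)\hat m_i.\tag{3.3}$$
This is trivial if $\hat m_i=0$, so let $\hat m_i>0$. By (S3), some entry $k_0$ has $v_i^{k_0}\ge d$. In particular $\hat V_i>0$. If $b_i<\hat m_i$, then mixing $\theta$ with a little of entry $k_0$ would be feasible in (3.1) and give more than $\hat V_i$. So $b_i\ge\hat m_i$. Then $(\hat m_i/b_i)\theta$ is feasible in (3.1), and hence $(\hat m_i/b_i)(1+s_i)\hat V_i\le\hat V_i$. This proves (3.3).

*Step 2: the value of the speculator's problem.* For $s\in[0,1]^n$, let $v(s)_i=(1+s_i)\hat V_i$. We claim that
$$\min\{\rho(v(s)),2\}\ge1+\sum_i\hat m_is_i-2\delta.\tag{3.4}$$
The right side is at most $2$, so we may suppose $\rho(v(s))<2$. By (R1), every coordinate of $v(s)$ is then below $d$. Take $\theta$ from (S3) and value its bundles at $p$. By (3.3),
$$\rho(v(s))+\delta\ge\sum_i(1+s_i)\hat m_i\ge1-\delta+\sum_i\hat m_is_i ,$$
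which is (3.4).

Put $r=\min\{\rho(\hat V),2\}$. By monotonicity, the left side of (3.4) is also at least $r$. Averaging the two bounds and using (S5), we get, for every $s$,
$$\max_k\big(c^k+w^k\cdot v(s)\big)-\frac12\sum_i\hat m_is_i\ge\frac{1+r}2-2\delta .$$
The expression defining $\Phi$ is affine in each of $\theta$ and $s$. So the minimax theorem gives $\max_\theta\Phi(p,\theta)\ge(1+r)/2-2\delta$.

*Step 3: the actual return.* From now on let $s_i=1-\hat V_i/V_i\in[0,1]$. Then $v(s)_i=(1-s_i^2)V_i\le V_i$. Put $\kappa=r-1+2\delta$, which is nonnegative by (3.4) at $s=0$. Write $q=\sum_k\theta_kq^k$, where $\theta$ maximizes $\Phi$. The demanded bundles have utilities $V_i$, so (S4) gives
$$q\cdot X\ge\sum_k\theta_k\big(c^k+w^k\cdot v(s)\big)\ge\Phi(p,\theta)+\frac12\sum_i\hat m_is_i\ge1+\frac\kappa2+\frac12\sum_i\hat m_is_i-3\delta.\tag{3.5}$$

*Step 4: the gap.* We claim that
$$g(p)\le2\kappa+\sum_i\hat m_is_i+\delta.\tag{3.6}$$
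This is trivial if $r=2$. Otherwise every $\hat V_i$ is below $d$, and (S2) and (S3) give bundles $y_i$ with $u_i(y_i)\ge\hat V_i$ and
$$\sum_iy_i\le(r+\delta)\mathbf 1\le(1+\kappa)\mathbf 1.$$
Their costs $b_i=p\cdot y_i$ satisfy $b_i\ge\hat m_i$ by Step 1, and $\sum_i(b_i-\hat m_i)\le r+\delta-(1-\delta)=\kappa$. Set
$$x_i=\frac{\hat m_i}{b_i}\cdot\frac{y_i}{1+\kappa},$$
with $x_i=0$ if $\hat m_i=0$. These bundles are affordable and sum to at most $\mathbf 1$. When $\hat m_i>0$, concavity shows that $u_i(x_i)/V_i$ is at least the product of $\hat m_i/b_i$, $1/(1+\kappa)$ and $1-s_i$, each of which lies in $[0,1]$. Therefore, for every $i$,
$$\hat m_i\Big(1-\frac{u_i(x_i)}{V_i}\Big)\le(b_i-\hat m_i)+\hat m_i\kappa+\hat m_is_i .$$
Sum over $i$. Replacing the weights $\hat m_i$ on the left by $m_i$ adds at most $\delta$, which proves (3.6).

Together, (3.5) and (3.6) give $q\cdot X\ge1+(g(p)-\delta)/4-3\delta$. □

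We can now prove Theorem 2.1. Take $\delta=\varepsilon/50$ and the sketch $h$ of Lemma 3.3. By Lemma 3.4,
$$\log(q_h^t\cdot X^t)\ge\log\Big(1+\frac{g(p^t)}4\Big)+\log(1-4\delta)\ge\frac{g(p^t)}5-5\delta .$$
Summing over $t$ and applying Lemma 3.1 gives
$$\sum_{t=1}^Tg(p^t)\le\frac\varepsilon2T+5(|h|+1).\tag{3.7}$$
So the average gap is at most $\varepsilon$ once $T\ge10(|h|+1)/\varepsilon$. For a suitable $C$ this threshold is at most $T_0$, since $C^n$ absorbs the factors that are polynomial in $n$. □

### 3.5. A proof of Proposition 2.2

Give every agent the endowment $\mathbf 1/n$ and the utility $a\cdot x$, where $a\in\{1,2\}^l$ has exactly $\lfloor l/2\rfloor$ twos. There are at least $2^l/(l+1)$ choices of $a$. Let all agents spend their income on the first good that maximizes $a_j/p_j$. Each posted price then has at most $l$ possible responses. So in $T$ periods a deterministic mechanism posts at most $l^T$ distinct prices across all these economies.

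Here $g(p)=1-(a\cdot\mathbf 1)/\max_j(a_j/p_j)$. If $g(p)\le1/60$, then $p\ge\frac{59}{60}\,a/(a\cdot\mathbf 1)$, so $p$ is within $\ell_1$ distance $1/30$ of $a/(a\cdot\mathbf 1)$. The sum $a\cdot\mathbf 1$ is the same for all $a$ and is at most $3l/2$. Hence any two vectors $a$ served by the same price differ in at most $l/10$ coordinates, and one price serves at most $2^{l/2}$ of them.

The mechanism therefore succeeds on at most a fraction $l^T(l+1)2^{-l/2}$ of the economies. Averaging over its random choices, if any, shows that this quantity must be at least $1/2$. □

## 4. EXTENSIONS TO OTHER NOTIONS OF APPROXIMATE EQUILIBRIA

The gap gives little weight to poor agents, and it does not directly measure excess demand. We address these points in turn.

Say that $p$ *supports an $\varepsilon$-approximate equilibrium* if there are bundles with $\sum_ix_i\le(1+\varepsilon)\mathbf 1$ such that $p\cdot x_i\le m_i$ and $u_i(x_i)\ge(1-\varepsilon)V_i(p)$ for *every* agent $i$.

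THEOREM 4.1. *For each $l$ and $\varepsilon\in(0,1/2]$ there is a deterministic mechanism with the following property. Suppose that an economy satisfies (1), (2) and $u_i(4\cdot\mathbf 1)-u_i(3\cdot\mathbf 1)\ge2^{-\Lambda}u_i(4\cdot\mathbf 1)>0$ for all $i$. Then, for all $T$ beyond a threshold $(\Lambda nl/\varepsilon)^{O(n)}$, all but a fraction $\varepsilon$ of the first $T$ prices support an $\varepsilon$-approximate equilibrium.*

PROOF. We add an auxiliary agent, a device also used in [Codenotti et al. 2005]. Let $\eta=\varepsilon/2$. Agent $0$ has endowment $\eta\mathbf 1$ and utility $\prod_jx_j^{1/l}$, and the mechanism adds her demand to the one it observes. For the real agents, concavity gives
$$u_i(3(1+\eta)\mathbf 1)-u_i(2(1+\eta)\mathbf 1)\ge u_i(4\cdot\mathbf 1)-u_i(3\cdot\mathbf 1).$$
So, after a change of units, the enlarged economy is in $E(n+1,l,\Lambda)$. Let $\zeta=\varepsilon^3/(64nl)$ and apply Theorem 2.1 with accuracy $\varepsilon\zeta$. All but a fraction $\varepsilon$ of the prices have gap at most $\zeta$ in the enlarged economy.

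Fix such a price and an allocation attaining its gap, and put $L_i=1-u_i(x_i)/V_i$. In the original units, $\sum_{i=0}^nm_iL_i\le2\zeta$ and $m_0=\eta$.

We first show that every $p_j\ge\eta/(8l)$. The numbers $z_j=lp_jx_{0j}/\eta$ have arithmetic mean $1$ and geometric mean $1-L_0$. If some $p_j<\eta/(8l)$, then $z_j\le1/4$, so $\log z_j\le z_j-1-\frac12$. Using $\log z\le z-1$ for the other goods gives $L_0\ge1-e^{-1/(2l)}\ge1/(4l)$. This contradicts $\eta L_0\le2\zeta$.

An agent with $m_i\le\eta^2/(8nl)$ therefore demands at most $(\eta/n)\mathbf 1$; give her that demand. Any other agent has $L_i\le16nl\zeta/\eta^2=\varepsilon$; give her $x_i$. The total is at most $(1+2\eta)\mathbf 1$. □

Without further assumptions we cannot ask for small excess demand, since a linear agent may demand a single good even at an equilibrium price. Under strong concavity we can. This is the criterion of [Papadimitriou and Yannakakis 2010], and the auctioneer can verify it.

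THEOREM 4.2. *Consider an economy in $E(n,l,\Lambda)$ and $\tau,\mu\in(0,1]$. Suppose that, for all $i$, $\omega_i\ge\tau\mathbf 1$ and $u_i(x)/u_i(\mathbf 1)+\mu\|x\|^2/2$ is concave on $[0,2]^l$. For $\varepsilon\in(0,1]$, the mechanism of Theorem 2.1 observes $\|X^t-\mathbf 1\|\le\varepsilon$ within $\lceil T_0(n,l,\Lambda,\tau\mu\varepsilon^2/(32n^2))\rceil$ periods.*

PROOF. Scale so that $u_i(\mathbf 1)=1$. Take a period with gap at most $\tau\mu\varepsilon^2/(32n^2)$ and an allocation $x$ attaining it. Suppose that $\|x_i^t-x_i\|>\varepsilon/n$ for some $i$. Let $z$ be the point at distance $\varepsilon/n$ from $x_i$ on the segment to $x_i^t$. It is affordable, lies in $[0,2]^l$, and has $u_i(z)\ge u_i(x_i)$.

The midpoint of $x_i$ and $z$ shows that $V_i\ge u_i(x_i)+\mu\varepsilon^2/(8n^2)$. Since $u_i(x_i)\le1$ and $m_i\ge\tau$, the gap is at least $\tau\mu\varepsilon^2/(16n^2)$, a contradiction. Summing over $i$ proves the claim. □

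## 5. APPLICATIONS TO SAMPLED PURCHASES, CHANGING ECONOMIES, ENDOWMENT CLASSES, AND CONCISE ECONOMIES

### 5.1. One purchase per period

Suppose that the mechanism does not see $X^t$, but only what one random unit of income is spent on. That is, it sees good $j$ with probability $p_j^tX_j^t$, and nothing with any remaining probability.

THEOREM 5.1. *For each $l$ and $\varepsilon\in(0,1/2]$ there is a mechanism with this feedback whose expected average gap, in every economy in $E(n,l,\Lambda)$, is at most $\varepsilon$ for all $T\ge(l/\varepsilon^2)\,T_0(n,l,\Lambda,\varepsilon)$, after enlarging the constant $C$.*

PROOF. Let $\delta=\varepsilon/64$ and $\eta=\delta^2/l$. Replace each strategy $Q_h$ by $(1-\delta)Q_h+\delta\mathbf 1/l$ and choose prices as before, so that $p_j\ge\delta/l$. On seeing good $j$, put $Y_h=q_{hj}/p_j$. On seeing nothing, put $Y_h=0$. Multiply $W_h$ by $1-\eta+\eta Y_h$. The wealth-weighted mean of $Y_h$ is at most one, so total wealth never increases.

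Take the sketch $h$ of Lemma 3.3 and condition on the past and on the current demand. Then $0\le Y_h\le l/\delta$, and Lemma 3.4 gives $\mathbb EY_h\ge(1-\delta)(1+g(p)/4-4\delta)$. Use $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, together with $(Y_h-1)^2\le1+(l/\delta)Y_h$. This gives
$$\mathbb E\log(1-\eta+\eta Y_h)\ge\eta\big((1-\delta)\mathbb EY_h-1-\eta\big)\ge\eta\Big(\frac{g(p)}4-8\delta\Big).$$
Since $W_h^{T+1}\le1$, we obtain $\mathbb E\sum_tg(p^t)\le\varepsilon T/2+4(|h|+1)/\eta$. □

### 5.2. Changing economies

Preferences and the distribution of endowments may change without notice. Following [Herbster and Warmuth 1998], replace step (2) by
$$W_h^{t+1}=\frac t{t+1}W_h^t\,(q_h^t\cdot X^t)+\frac1{t+1}W_h^1 .$$
Total wealth is still at most one, and $W_h^t\ge W_h^1/t$. Hence $\prod_{t=a}^b(q_h^t\cdot X^t)\le(b+1)/W_h^1$ for all $a\le b$.

Suppose that the economy is a fixed member of $E(n,l,\Lambda)$ from period $a$ to period $b$. The derivation of (3.7) shows that the average gap over those periods is at most $\varepsilon$ as soon as $b-a+1\ge T_0+10\log(b+1)/\varepsilon$, whatever happened earlier.

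### 5.3. Endowment classes

Following [Echenique and Wierman 2012], an *endowment class* is a set of agents whose endowments are proportional to one another.

THEOREM 5.2. *Suppose that an economy satisfies (1) and (2), that all utilities are nonzero and homogeneous of degree one, and that the agents form $k$ endowment classes. Whatever the number of agents, the mechanism of Theorem 2.1 has average gap at most $\varepsilon\in(0,1]$ for all $T\ge T_0(k,l,2,\varepsilon^2/36)$.*

PROOF. In a class, let $\alpha_i$ be agent $i$'s share of the endowment. As in [Eisenberg 1961], represent the class by one agent with utility
$$U(x)=\max\Big\{\prod_iu_i(x_i)^{\alpha_i}:\ \sum_ix_i=x\Big\}.$$
This is continuous, concave, nondecreasing and homogeneous of degree one. If agent $i$ spends $\beta_i$ times her income, her utility is at most $\beta_iV_i$. By the inequality of arithmetic and geometric means, the representative's indirect utility is $\prod_iV_i^{\alpha_i}$, and the sum of the members' demands attains it. So Theorem 2.1 applies to the $k$ representatives. It remains to compare gaps.

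Suppose that a representative spends her income on a bundle and forgoes a fraction $\xi$ of her utility. Split the bundle as in the definition of $U$, and let $z_i=u_i(x_i)/V_i\le\beta_i$. Then
$$\sum_i\alpha_i\beta_i=1,\qquad\sum_i\alpha_i\sqrt{z_i}\ge\prod_iz_i^{\alpha_i/2}\ge1-\xi .$$
Thus $\sum_i\alpha_i(1-\sqrt{z_i})^2\le2\xi$ and $\sum_i\alpha_i(1+\sqrt{z_i})^2\le4$. By Cauchy–Schwarz, $\sum_i\alpha_i|1-z_i|\le3\sqrt\xi$.

Divide $x_i$ by $\max\{1,\beta_i\}$ to make it affordable. Agent $i$ then forgoes at most $(1-z_i)_++(\beta_i-1)_+$. Since
$$\sum_i\alpha_i(\beta_i-1)_+=\sum_i\alpha_i(1-\beta_i)_+\le\sum_i\alpha_i(1-z_i)_+,$$
the weighted loss within the class is at most $6\sqrt\xi$. Jensen's inequality over classes and periods completes the proof. □

### 5.4. Concise economies

When the economy itself has a short description, the number of agents is irrelevant. The following is a market counterpart of the result of [Goldberg and Roth 2016].

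THEOREM 5.3. *Take a countable family of economies with $l$ goods that satisfy (1), (2) and $u_i(x+a\mathbf 1)>u_i(x)$ for all $i$, $x$ and $a>0$. Name them by a prefix-free code. There is a deterministic mechanism such that $\sum_{t=1}^\infty g(p^t)\le3(N+1)$ in every economy whose name has $N$ bits.*

PROOF. In addition to speculator $0$, give each economy a speculator with wealth $2^{-N-1}$ and strategy
$$Q(p)=\Big\{q\in\overline\Delta:\ q\cdot\sum_iy_i\ge\rho(V(p))\text{ whenever }u_i(y_i)\ge V_i(p)\text{ for all }i\Big\}.$$
This set is convex, and it is nonempty by the minimax theorem. To see that the graph is closed, note that $V$ is continuous on $\Delta$. So if $y$ meets the constraints at $p$, the bundles $y_i+a\mathbf 1$ meet them at all nearby prices. Pass to the limit using lower semicontinuity of $\rho$, and let $a\to0$.

In the true economy, let $y$ attain $r=\rho(V(p))$. Non-satiation gives $p\cdot y_i\ge m_i$, so $r\ge1$. The rescaling in Step 4 of Lemma 3.4, with $\hat m_i=m_i$, $s=0$ and $\kappa=r-1$, gives $g(p)\le2(r-1)$. Hence this economy's speculator has
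$$\log(q\cdot X)\ge\log\big(1+g(p)/2\big)\ge g(p)/3 .$$
Now apply Lemma 3.1. □

This includes Leontief economies with rational data, for which computing an equilibrium is hard [Codenotti et al. 2006].

## 6. CONCLUDING REMARKS

With a fixed number of agents whose utilities are concave and satisfy (3), aggregate demand carries enough information to steer prices to approximate equilibrium in a number of periods nearly linear in the number of goods. Thus the restriction that [Echenique and Wierman 2012] proposed for the planner also helps the auctioneer. It does so although neither the preferences nor the individual demands are ever learned.

The main open question is whether the mechanism can be replaced by one that runs in polynomial time on the same class of economies. Ours averages over infinitely many sketches, or exponentially many once $n$, $\Lambda$ and $\varepsilon$ are fixed, and it solves a fixed point problem in each period. Theorem 2.1 shows that any obstacle must be computational, and not a lack of information. We also leave open whether the dependence on $\Lambda$ can be removed.
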